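# Low-rank strongly mixing observations and the limits of the ERM algorithm in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The known generalization bounds for observations with strong mixing coefficients $\alpha(k)\le\bar\alpha\exp(-ck^\beta)$ are weaker than those for independent observations. We ask how much of this loss is real when $0<\beta<1$. We first construct a stationary sequence of uniform vectors over a prime field that mixes at this rate, although its first $n$ terms are linear combinations of only $O(n^\beta)$ independent vectors on average. We then derive matching upper and lower bounds for two standard problems. For large $d$ and small $\varepsilon$, learning parities of $d$ uniform bits to excess risk $\varepsilon$ takes order $d/\varepsilon^2+d^{1/\beta}$ observations, while Empirical Risk Minimization (ERM) takes order $d/\varepsilon^2+d^{1/\beta}/\varepsilon$. For bounded regression over the periodic Barron ball of smoothness $p\ge1$, in dimension between $\sqrt n$ and a fixed power of $n$, the minimax rate is $n^{-\min\{1/2,\,2p\beta\}}$ and the worst-case rate of ERM is $n^{-\min\{1/2,\,p\beta\}}$, up to logarithmic factors. Under any polynomial mixing rate, parities need $e^{\Omega(\sqrt d)}$ observations, and so does agnostic learning of halfspaces to excess risk $1/(8\sqrt d)$.

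**Keywords** Generalization performance · ERM principle · Strong mixing · Effective number of observations · Minimax lower bound

## 1 Introduction

Much of learning theory for dependent data replaces the sample size $n$ by a smaller effective number of observations. For absolutely regular sequences, blocking and coupling reduce the problem to the independent case (Yu 1994; Vidyasagar 2002), and coefficients of order $\exp(-ck^\beta)$ cost only a power of $\ln n$. Strong mixing is a weaker assumption and offers no comparable coupling in high dimension.

Under strong mixing at this rate, Modha and Masry (1996) proved a Bernstein inequality with effective number $n^{(\alpha)}\asymp n^{\beta/(\beta+1)}$. They applied it to neural network regression over the class of Barron (1993, 1994), where the i.i.d. exponent $1/2$ became $\beta/(2\beta+2)$. Zou et al. (2009) used the same number to bound the relative uniform deviation and the excess risk of ERM. Steinwart and Christmann (2009) and Hang and Steinwart (2014) obtained faster rates by localization. Merlevède et al. (2009, 2011) sharpened the Bernstein inequality itself. Recent empirical process bounds under mixing include those of Deb and Mukherjee (2024) and Dedecker et al. (2026).

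Zou et al. (2009) remarked that a strongly mixing sample should carry less information than an independent one, and asked what essentially separates the two cases for ERM. Upper bounds cannot answer this. Neither can the optimality of a tail inequality for one function, since that tail may come from a rare event on which the whole process freezes. Such an event costs nothing at a fixed confidence level. To show a real loss, one needs a process whose *typical* trajectory is uninformative and which nevertheless mixes.

We construct such a process. Each observation is a random linear combination of recent ones, with a heavy-tailed memory depth. The past and the future share many linear relations, but neither can identify the shared ones. Using this process, we find the sample complexity of parities and the dimension-free rates for periodic Barron classes, both for the best algorithm and for ERM. The lower bounds hold with a known uniform input distribution.

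Section 2 fixes notation, and Sect. 3 states the results and compares them with earlier bounds. Section 4 constructs the process. Section 5 proves the generalization bounds, and Sect. 6 concludes.

## 2 Preliminaries

Let $\mathcal Z=\{z_t=(x_t,y_t)\}_{t\ge1}$ be strictly stationary with marginal law $P$. Write $Pg=\mathrm Eg(z_1)$ and $P_ng=n^{-1}\sum_{t\le n}g(z_t)$.

**Definition 1** (see Bradley 2007) The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathrm{Prob}(A\cap B)-\mathrm{Prob}(A)\mathrm{Prob}(B)|$ over $m\ge1$, $A\in\sigma(z_t:t\le m)$ and $B\in\sigma(z_t:t\ge m+k)$. The coefficient $\rho(k)$ is the supremum of the correlations between square integrable variables measurable with respect to the same two $\sigma$-algebras. We have $\alpha(k)\le\rho(k)$.

**Assumption 1** For given $\bar\alpha,c>0$ and $0<\beta<1$,
$$\alpha(k)\le\bar\alpha\exp(-ck^\beta),\qquad k\ge1.$$

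Unless stated otherwise, $C$ and $\kappa$ denote positive constants depending only on $\bar\alpha,c,\beta$. They may change from line to line, and $\asymp$ means equality up to such constants.

If $F\in[0,a]$ and $G\in[0,b]$ are measurable with respect to the two $\sigma$-algebras above, integration over level sets gives $|\mathrm{Cov}(F,G)|\le ab\,\alpha(k)$. Hence
$$\mathrm{Var}(P_ng)\le\frac1n\Big(1+8\sum_{k\ge1}\alpha(k)\Big)\qquad\text{if }|g|\le1.\tag{1}$$
The same covariance bound shows that $\alpha(k)$ does not increase when we adjoin an independent i.i.d. sequence and apply a fixed function to each term. We use this freely.

For a loss $\ell(f,z)$ and a hypothesis space $\mathcal H$, put $\mathcal E(f)=P\ell(f,\cdot)$ and $\mathcal E_n(f)=P_n\ell(f,\cdot)$. The excess risk of $f$ is $\mathcal E(f)-\inf_{\mathcal H}\mathcal E$. The ERM algorithm returns a minimizer $f_{\mathbf z}$ of $\mathcal E_n$ over $\mathcal H$. Our statements hold for every measurable way of breaking ties. A general algorithm may be randomized and may return a function outside $\mathcal H$.

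We consider two settings.

(i) *Classification.* Here $x\in\{0,1\}^d=\mathbb F_2^d$, $y\in\{\pm1\}$, and the loss is the zero-one loss. A sequence is admissible if it satisfies Assumption 1 and $x_1$ is uniform. The parities are the functions $\chi_\theta(x)=(-1)^{\theta\cdot x}$, $\theta\in\mathbb F_2^d$.

**Definition 2** $N^*(\mathcal H,\varepsilon)$ is the least $n_0$ such that, for every $n\ge n_0$, some algorithm has excess risk at most $\varepsilon$ with probability at least $3/4$ on every admissible sequence. $N^{\rm ERM}(\mathcal H,\varepsilon)$ is the corresponding number for ERM.

(ii) *Regression.* Here $x\in[0,1]^d$, $|y|\le2$, and the loss is the square loss. Fix $p\ge1$ and put $|\omega|=\max\{1,\|\omega\|_1\}$. The *atoms* are the nonzero functions
$$|\omega|^{-p}\cos(2\pi\omega\cdot x),\qquad|\omega|^{-p}\sin(2\pi\omega\cdot x),$$
with one $\omega\in\mathbb Z^d$ taken from each pair $\pm\omega$. We call $|\omega|$ the degree of the atom. The atoms are orthogonal for Lebesgue measure.

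**Definition 3** The periodic Barron ball is $\mathcal B_{p,d}=\{\sum_\psi a_\psi\psi:\sum_\psi|a_\psi|\le1\}$, where $\psi$ runs over the atoms. A sequence is admissible if it satisfies Assumption 1 and $\mathrm E[y_1\mid x_1]=f^*(x_1)$ for some $f^*\in\mathcal B_{p,d}$. We write $R_n^*$ for the minimax expected excess risk over admissible sequences, and $R_n^{\rm ERM}$ for the worst expected excess risk of ERM over $\mathcal B_{p,d}$.

This ball is compact in the supremum norm, so ERM is well defined. For integer $p$ it lies in a ball of $\mathcal C^p$, as do the hypothesis spaces of Zou et al. (2009). The excess risk of $f$ equals $P(f-f^*)^2$.

## 3 Main results

Our first theorem says that $n$ strongly mixing observations can be manufactured from about $n^\beta$ independent ones.

**Theorem 1** *Let $q$ be a prime, let $d\ge1$, and let $U_1,U_2,\dots$ be independent and uniform on $\mathbb F_q^d$. Let $\bar\alpha,c>0$ and $0<\beta<1$. There are random integers $J_1\le J_2\le\cdots$ and random scalars $\xi_{tj}$, jointly independent of $\{U_j\}$, such that*
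$$B_t=\sum_{j\le J_t}\xi_{tj}U_j,\qquad t\ge1,$$
*is strictly stationary, has uniform marginals, and satisfies*
$$\rho(k)\le\bar\alpha\exp(-ck^\beta),\qquad\mathrm EJ_n\le Cn^\beta\qquad(k,n\ge1).\tag{2}$$
*For every $\gamma>0$ the same holds with (2) replaced by*
$$\rho(k)\le\bar\alpha k^{-\gamma},\qquad\mathrm EJ_n\le C(\bar\alpha,\gamma)\ln^2(n+1).\tag{3}$$
*The constants do not depend on $q$ or $d$.*

*Remark 1* The exponent in (2) is optimal. Take any sequence with uniform marginals on $\mathbb F_2^d$ that satisfies Assumption 1. Inequality (12) below, applied to the nonconstant parities, shows that $Cd^{1/\beta}$ terms span $\mathbb F_2^d$ with probability at least $3/4$.

**Theorem 2** *Let $\mathcal H$ be the class of parities. Under Assumption 1, for $d\ge C$ and $0<\varepsilon\le10^{-3}$,*
$$N^*(\mathcal H,\varepsilon)\asymp\frac d{\varepsilon^2}+d^{1/\beta},\qquad N^{\rm ERM}(\mathcal H,\varepsilon)\asymp\frac d{\varepsilon^2}+\frac{d^{1/\beta}}\varepsilon.$$
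*The upper bounds hold for every class of at most $2^d$ functions, every loss with values in $[0,1]$ and every marginal law. The lower bound $\kappa d^{1/\beta}$ already holds for noiseless labels.*

**Corollary 1** *Let $\mathcal H$ be the class of halfspaces on $\{0,1\}^d$. Under Assumption 1, for $d\ge C$, $0<\varepsilon\le1/(8\sqrt d)$ and $S=d\ln(1/\varepsilon)$,*
$$\kappa d^{1/\beta}\le N^*(\mathcal H,\varepsilon)\le C\big(S/\varepsilon^2+S^{1/\beta}\big).$$

*Remark 2* (i) Substituting $n^{(\alpha)}$ for $n$ in the i.i.d. bound gives the sample size $(d/\varepsilon^2)^{1+1/\beta}$. Theorem 2 shows that the true cost of dependence is additive. For the best algorithm this cost does not involve $\varepsilon$, whereas ERM pays a further factor $1/\varepsilon$.

(ii) The upper bound for ERM follows directly from Merlevède et al. (2011), and the term $d/\varepsilon^2$ is classical. The main new content is the two lower bounds involving $d^{1/\beta}$.

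(iii) For $\beta\le1/2$ and $\varepsilon=1/(8\sqrt d)$, halfspaces need $d^{1/\beta}$ observations up to logarithmic factors. With independent data, $O(d^2)$ suffice.

**Theorem 3** *Let $p\ge1$, $\nu\ge1/2$ and $\sqrt n\le d\le n^\nu$. Under Assumption 1, for $n\ge C$,*
$$\kappa\Big\{\frac1{\sqrt n}+\Big(\frac1{n^\beta\ln n}\Big)^{2p}\Big\}\le R_n^*\le C\Big\{\sqrt{\frac{\ln n}n}+\Big(\frac{\ln n}{n^\beta}\Big)^{2p}\Big\},\tag{4}$$
$$\kappa\Big\{\frac1{\sqrt n}+\Big(\frac1{n^\beta\ln n}\Big)^{p}\Big\}\le R_n^{\rm ERM}\le C\Big\{\sqrt{\frac{\ln n}n}+\Big(\frac{\ln n}{n^\beta}\Big)^{p}\Big\}.\tag{5}$$
*Here the constants also depend on $p$ and $\nu$. Both lower bounds hold with $x_1$ uniform on $[0,1]^d$. The one in (4) holds with labels that are conditionally independent given the inputs.*

*Remark 3* (i) The i.i.d. rate in this range of dimensions is $n^{-1/2}$, up to logarithmic factors. To the same precision, Theorem 3 has three regimes.

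| | Best algorithm | ERM |
|---|---|---|
| $p\beta\ge1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/4\le p\beta<1/2$ | $n^{-1/2}$ | $n^{-p\beta}$ |
| $p\beta<1/4$ | $n^{-2p\beta}$ | $n^{-p\beta}$ |

For $p=1$, both exponents exceed the Modha–Masry exponent $\beta/(2\beta+2)$. A polynomial loss is nevertheless unavoidable when $\beta<1/4$.

(ii) The growth of $d$ is part of the statement. In fixed dimension even the i.i.d. rates are different (see, for example, Ma and Yang 2026). Our upper bounds also use the restriction to integer frequencies.

(iii) Zou et al. (2009) proposed treating a complex hypothesis space in pieces. The algorithm attaining (4) splits the atoms by degree and uses a different median of block averages for each degree. It needs the constants in Assumption 1, and we make no claim about its running time.

Under polynomial mixing the sample sizes become superpolynomial.

**Proposition 1** *Replace Assumption 1 by $\alpha(k)\le\bar\alpha k^{-\gamma}$, where $\gamma>0$ is arbitrary. With constants depending on $\bar\alpha,\gamma,p$, the following hold.*

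(i) *For $d\ge C$, we have $N^*(\mathcal H,\varepsilon)\ge e^{\kappa\sqrt d}$ for parities with $\varepsilon\le1/4$, and for halfspaces with $\varepsilon\le1/(8\sqrt d)$.*

(ii) *For $n\ge C$ and $d\ge C\ln^3n$, we have $R_n^*\ge\kappa(\ln n)^{-6p}$.*

Parities are also the standard hard problem in the statistical query model of Kearns (1998). There an algorithm adaptively submits functions $|g|\le1$ and receives $Pg$ within a tolerance $\tau$. The next observation, which uses the rounding device of Impagliazzo et al. (2022), explains the coincidence.

**Proposition 2** *Suppose $\Sigma=1+8\sum_k\alpha(k)<\infty$. From $n\ge\Sigma Q^2/(\tau\delta)^2$ observations one can answer $Q$ adaptive statistical queries within tolerance $\tau$, with probability at least $1-\delta$.*

Thus, when the coefficients are summable, only problems that are hard for statistical queries can need superpolynomially many observations. Proposition 1 shows that for two such problems the hardness extends to all algorithms, whatever their running time.

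## 4 Proof of the low-rank theorem

Let $\mathbb V$ be a vector space over $\mathbb F_q$ with basis $e_1,e_2,\dots$, and write $\langle\cdot\rangle$ for linear span. We use three notions for a list $(v_1,v_2,\dots)$ of vectors.

- Its *flag* is the chain $0=V_0\subset V_1\subset\cdots$ of the distinct spaces among $\langle v_1,\dots,v_i\rangle$, $i\ge0$. Thus $\dim V_j=j$.
- The *level* of a vector $v$ in its span is the least $j$ with $v\in V_j$.
- The *pattern* of a finite list is the set of linear relations that it satisfies.

Fix numbers $1=u_0\ge u_1\ge\cdots>0$ tending to zero, with
$$u_{j-1}\le\tfrac{13}{12}u_j,\qquad j\ge1.\tag{6}$$
Let $R_1,R_2,\dots$ be i.i.d. positive integers with $\mathrm{Prob}(R_t>j)=u_j$.

We define $\xi_1,\xi_2,\dots\in\mathbb V$ recursively. Let $V_0(t)\subset\cdots\subset V_{J_t}(t)$ be the flag of the reversed history $(\xi_t,\dots,\xi_1)$, with $J_0=0$, and put $R=R_{t+1}$.

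- If $R\le J_t$, draw $\xi_{t+1}$ uniformly from $V_R(t)\setminus V_{R-1}(t)$.
- If $R>J_t$, put $\xi_{t+1}=e_{J_t+1}$.

Then $V_{J_t}(t)=\langle e_1,\dots,e_{J_t}\rangle$. With $R'=\min\{R,J_t+1\}$, the flag changes by
$$V_j(t+1)=\begin{cases}V_{j-1}(t)+\langle\xi_{t+1}\rangle,&1\le j\le R',\\ V_j(t),&R'\le j\le J_t.\end{cases}\tag{7}$$
This is a linear version of the least-recently-used stack of Mattson et al. (1970). A related walk on flags, with a different rule for drawing the vector, appears in Brown (2000). Forming new examples as linear combinations of old ones is also familiar from the parity problem (Lyubashevsky 2005).

Let $U:\mathbb V\to\mathbb F_q^d$ be the linear map with $Ue_j=U_j$, independent of all of the above. Put $B_t=U\xi_t$ and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

**Lemma 1** *The pattern of $(\xi_{m+1},\dots,\xi_{m+n})$ is independent of $\mathcal F_m$, and its law does not depend on $m$. The patterns of $(\xi_1,\dots,\xi_n)$ and $(\xi_n,\dots,\xi_1)$ have the same law.*

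*Proof* Suppose that $\xi_{m+1},\dots,\xi_t$ have rank $j$. Then $V_0(t),\dots,V_j(t)$ is the flag of $(\xi_t,\dots,\xi_{m+1})$. Given $\mathcal F_t$, the vector $\xi_{t+1}$ falls outside $V_j(t)$ with probability $u_j$. It equals a specified vector of level $i$, $1\le i\le j$, with probability
$$w_i=\frac{u_{i-1}-u_i}{q^i-q^{i-1}}.$$
These alternatives correspond one to one to the ways of extending the pattern by a nonzero vector.

Take nonzero vectors $v_1,\dots,v_n$. Let $r(s,t)$ be the rank of $v_s,\dots,v_t$, with $r(s,t)=0$ for $s>t$. Call a pair $s<t$ a *link* if
$$v_t\in\langle v_s,\dots,v_{t-1}\rangle\setminus\langle v_{s+1},\dots,v_{t-1}\rangle.$$
Every $t$ with $v_t\in\langle v_1,\dots,v_{t-1}\rangle$ is the right end of exactly one link $(s,t)$. The level of $v_t$ in the flag of $(v_{t-1},\dots,v_1)$ is then $r(s,t)$. So the conditional probability, given $\mathcal F_m$, that $(\xi_{m+1},\dots,\xi_{m+n})$ has the pattern of $(v_1,\dots,v_n)$ is
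$$\prod_{j<r(1,n)}u_j\prod_{\text{links }(s,t)}w_{r(s,t)}.\tag{8}$$
This proves the first assertion. Next, $(s,t)$ is a link if and only if
$$r(s,t)=r(s,t-1)=r(s+1,t)=r(s+1,t-1)+1.$$
This condition is symmetric under reversal of the list, and hence so is (8). □

Given $\xi=\{\xi_t\}$, a finite block of $\{B_t\}$ is uniform on the tuples that satisfy the relations in the corresponding pattern. By Lemma 1, $\{B_t\}$ is strictly stationary. Its marginals are uniform because $\xi_t\ne0$.

We next reduce mixing to a question about a single vector. For given $m$ and $k$, let $V_r^+$ be the $r$-dimensional member of the flag of $(\xi_{m+k},\xi_{m+k+1},\dots)$. It exists almost surely because every $u_j$ is positive. Define
$$\pi(k)=\sup\mathrm{Prob}(v\in V_r^+\mid\mathcal F_m),$$
where the supremum is over $m\ge1$, all histories up to time $m$, all $1\le r\le J_m$ and all $v\in V_r(m)\setminus V_{r-1}(m)$.

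**Lemma 2** *The sequence $\{B_t\}$ satisfies $\rho(k)\le2\sqrt{\pi(k)}$.*

*Proof* By approximation in $L^2$, it suffices to treat $f=f(B_1,\dots,B_m)$ and $g=g(B_{m+k},\dots,B_N)$ with mean zero and variance one. Let $W^-=\langle\xi_1,\dots,\xi_m\rangle$ and $W^+=\langle\xi_{m+k},\dots,\xi_N\rangle$.

*Step 1: Fourier expansion.* For $\mathbf v=(v_1,\dots,v_d)\in\mathbb V^d$, put
$$\Phi_{\mathbf v}(U)=\exp\Big(\frac{2\pi\mathrm i}q\sum_{l=1}^d(Uv_l)_l\Big).$$
These functions are orthonormal. For a finite-dimensional subspace $W$, those with $\mathbf v\in W^d$ form a basis for the functions of $U|_W$. Expanding $f$ and $g$ conditionally on $\xi$ gives
$$\mathrm E[fg\mid\xi]=\sum_{\mathbf v\in(W^-\cap W^+)^d}\hat f(\mathbf v)\overline{\hat g(\mathbf v)}.$$
The coefficients $\hat f(0)$ and $\hat g(0)$ are centered functions of the patterns of the two blocks. They are independent by Lemma 1, so the term $\mathbf v=0$ has expectation zero.

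*Step 2: splitting by levels.* Let $r^-(\mathbf v)$ be the largest level of a component of $\mathbf v$ in the flag of $(\xi_m,\dots,\xi_1)$. Define $r^+(\mathbf v)$ in the same way from $(\xi_{m+k},\dots,\xi_N)$. With sums over nonzero $\mathbf v\in(W^-\cap W^+)^d$, put
$$I^-=\mathrm E\sum_{r^+\le r^-}|\hat f(\mathbf v)|^2,\qquad I^+=\mathrm E\sum_{r^-\le r^+}|\hat g(\mathbf v)|^2.$$
The Cauchy–Schwarz inequality and Parseval's identity give $|\mathrm Efg|\le\sqrt{I^-}+\sqrt{I^+}$.

*Step 3: estimating the two sums.* For $\mathbf v\in(W^-)^d$, both $\hat f(\mathbf v)$ and $r=r^-(\mathbf v)$ are determined by $\mathcal F_m$. If $\mathbf v$ contributes to $I^-$, then its first component of level $r$ lies in $V_r^+$. Conditioning on $\mathcal F_m$ therefore gives $I^-\le\pi(k)\,\mathrm Ef^2=\pi(k)$.

The sum in $I^+$ is unchanged when an injective linear map is applied to $\xi_1,\dots,\xi_N$, so it is a function of their pattern. Reversing the list preserves the law of this pattern and the gap $k$, and exchanges the two flags. Thus $I^+$ equals the quantity $I^-$ for the reversed blocks and the reversed function $g$. Hence $I^+\le\pi(k)$. □

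**Lemma 3** *Let $v\in V_r(m)\setminus V_{r-1}(m)$. For integers $h$ in the stated ranges,*
$$\mathrm{Prob}(v\in V_r^+\mid\mathcal F_m)\le(2/3)^h+\exp(-ku_{r+h}/4),\qquad h\ge0,\tag{9}$$
$$\mathrm{Prob}(v\in V_r^+\mid\mathcal F_m)\le2(2/3)^h+\exp\Big(-\frac{h\,u_{r+h}}{20\,u_{r-h}}\Big),\qquad1\le h\le r.\tag{10}$$

*Proof* All probabilities are conditional on $\mathcal F_m$. Let $L_i$ be the level of $v$ in the flag at time $m+i$, so that $L_0=r$.

*Step 1: the level drifts upward.* Suppose the level at time $t$ is $L$. By (7), it stays at $L$ if $R_{t+1}<L$ and becomes $L+1$ if $R_{t+1}>L$. If $R_{t+1}=L$, the new level $L'$ is at most $L$. In that case, for $1\le j\le L$, we have $L'\le j$ exactly when
$$\xi_{t+1}\in(V_{j-1}(t)+\langle v\rangle)\setminus V_{j-1}(t).$$
This has probability $q^{j-L}\le2^{j-L}$. Consequently, given $R_{t+1}=L$,
$$\mathrm E(3/2)^{L-L'}\le1+\tfrac13\sum_{j\ge1}(3/4)^j=2.$$
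Put $Y_i=(2/3)^{L_i}$. The three cases and (6) give
$$\mathrm E[Y_{i+1}\mid\mathcal F_{m+i}]\le Y_i\big(1-\tfrac13u_{L_i}+u_{L_i-1}-u_{L_i}\big)\le Y_i\big(1-\tfrac14u_{L_i}\big).$$
In particular $\{Y_i\}$ is a nonnegative supermartingale.

Let $\delta=u_{r+h}/4$. The last expression is at most $(1-\delta)Y_i+\delta(2/3)^{r+h}$, as one sees by treating $L_i\le r+h$ and $L_i>r+h$ separately. Hence $\mathrm EY_T\le(2/3)^r\{e^{-\delta T}+(2/3)^h\}$ for every integer $T\ge0$. The maximal inequality yields
$$\mathrm{Prob}(L_i\le r\text{ for some }i\ge T)\le(2/3)^h+\exp(-Tu_{r+h}/4).\tag{11}$$

*Step 2: the future takes a long time to reach rank $r$.* Let $\tau\ge k$ be the first index for which $\xi_{m+k},\dots,\xi_{m+\tau}$ have rank $r$. Then $V_r^+=V_r(m+\tau)$, so $v\in V_r^+$ if and only if $L_\tau\le r$. Taking $T=k$ in (11) proves (9).

The rank of this block rises from $j$ to $j+1$ only at a time $t$ with $R_t>j$. So $\tau\le T$ forces at least $h$ of $R_{m+1},\dots,R_{m+T}$ to exceed $r-h$. For $T=\lfloor h/(5u_{r-h})\rfloor$ this gives
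$$\mathrm{Prob}(\tau\le T)\le\binom Th u_{r-h}^h\le(e/5)^h\le(2/3)^h.$$
Applying (11) with $T+1$ in place of $T$ proves (10). □

*Proof of Theorem 1* It remains to choose $\{u_j\}$. Put $\Psi(j)=\sum_{i<j}1/u_i$. Since $J_t$ increases by one with conditional probability $u_{J_t}$, we have $\mathrm E\Psi(J_n)=n$.

*Step 1: the rate in (2).* Let $\mu=1/\beta-1$ and $u_j=(1+j/A)^{-\mu}$, with $A\ge1$ large enough for (6).

If $r\le k^\beta$, use (9) with $h=\lceil k^\beta\rceil$. Then $ku_{r+h}\ge4^{-\mu}k^\beta$. If $r>k^\beta$, use (10) with $h=\lfloor r/2\rfloor\ge r/3$. Then $u_{r+h}/u_{r-h}\ge3^{-\mu}$. Together these give $\pi(k)\le3e^{-\kappa k^\beta}$.

Moreover $\Psi(j)\ge\beta A^{-\mu}j^{1/\beta}$, so Jensen's inequality gives $\mathrm EJ_n\le Cn^\beta$.

*Step 2: the rate in (3).* Let $A=\max\{13,600\gamma\}$ and $u_j=\exp(-\sqrt j/A)$, which satisfies (6). Suppose $\ln k\ge A$.

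If $r\le\ln^2k$, use (9) with $h=\lceil\ln^2k\rceil$. Then $u_{r+h}\ge k^{-1/2}$, and the bound decays faster than any power of $k$. If $r>\ln^2k$, use (10) with $h=\lfloor A\sqrt r\rfloor\le r$. Then $u_{r+h}/u_{r-h}\ge e^{-2}$, and the bound is at most $3e^{-h/150}\le3k^{-A/300}$. Hence $\pi(k)\le C(\gamma)k^{-2\gamma}$ for all $k$.

Markov's inequality gives $\mathrm{Prob}(J_n>j)\le n/\Psi(j+1)\le ne^{-\sqrt j/A}$. Therefore $\mathrm EJ_n\le C(\gamma)\ln^2(n+1)$.

*Step 3: the prescribed constants.* Apply Lemma 2 and replace $B_t,J_t$ by $B_{Dt},J_{Dt}$. A large enough integer $D$, independent of $q$ and $d$, gives the required bound on $\rho(k)$. It changes the bound on $\mathrm EJ_n$ only by a constant factor. □

## 5 Proof of the generalization bounds

We need two concentration bounds and one information bound.

**Lemma 4** (Merlevède et al. 2011) *Let $\{X_t\}$ be centered, with $|X_t|\le1$ and $\alpha(k)\le\exp(-c'k^\beta)$, where $c'>0$ and $0<\beta<1$. There is $C=C(c',\beta)$ such that, for $n\ge4$ and $x\ge2$,*
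$$\mathrm{Prob}\Big(\Big|\sum_{t\le n}X_t\Big|\ge x\Big)\le ne^{-x^\beta/C}+2e^{-x^2/(Cn)}.$$

This is their Theorem 1 and Remark 1 for bounded variables, with the variance term bounded as in (1) and the last two terms merged. Since $\alpha(k)\le1/4$, Assumption 1 implies the hypothesis for some $c'$. Taking $x$ to be a large multiple of $\sqrt{nS}+S^{1/\beta}$, we obtain, for $|g|\le1$ and $S\ge1$,
$$\mathrm{Prob}\Big\{|P_ng-Pg|>C\Big(\sqrt{\frac Sn}+\frac{S^{1/\beta}}n\Big)\Big\}\le e^{-S}.\tag{12}$$

A median of block averages removes the second term. Lovas and Tukora (2026) study such medians under strong mixing. To reach the confidence level needed here, we place the blocks on a Cantor-type set, as in the proofs of Merlevède et al. (2011).

**Lemma 5** *Under Assumption 1 there is $C_0$ with the following property. If $S\ge1$ and $n\ge C_0S^{1/\beta}$, there are disjoint intervals in $\{1,\dots,n\}$, depending only on $n,S,\bar\alpha,c,\beta$, such that the median $\mathrm{Med}_S(g)$ of the averages of $g(z_t)$ over these intervals satisfies*
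$$\mathrm{Prob}\big\{|\mathrm{Med}_S(g)-Pg|>C_0\|g\|_\infty\sqrt{S/n}\big\}\le e^{-S}.$$

*Proof* Assume $\|g\|_\infty=1$. Choose $I\ge0$ with $S\le2^I<2S$, and put $l=\lfloor n/2^{I+1}\rfloor\ge n/(8S)$. Choose integers $k_i\le C2^{i/\beta}$ such that Assumption 1 gives $\alpha(k_i)\le\exp(-8\cdot2^i)$.

A cluster of order $0$ is an interval of length $l$. A cluster of order $i$ consists of two clusters of order $i-1$ with $k_i$ unused indices between them. Because $\beta<1$, a cluster of order $I$ has total length
$$2^Il+\sum_{i=1}^I2^{I-i}k_i\le n/2+C2^{I/\beta}\le n$$
when $C_0$ is large. We use its $2^I$ intervals.

Call an interval bad if its average differs from $Pg$ by more than $C/\sqrt l$. By (1), we can choose $C$ so that this has probability at most $e^{-6}$. Let $N_i$ count the bad intervals in a cluster of order $i$, and put $m_i=\mathrm Ee^{4N_i}\ge1$. Then $m_0\le1+e^{-2}$. Stationarity and the covariance bound give
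$$m_i\le m_{i-1}^2+\alpha(k_i)e^{4\cdot2^i}\le m_{i-1}^2(1+e^{-2}).$$
Thus $2^{-I}\ln m_I\le2e^{-2}<1$. By Markov's inequality, $\mathrm{Prob}(N_I\ge2^{I-1})\le\exp(-2^I)\le e^{-S}$. Outside this event the median is within $C/\sqrt l$ of $Pg$. □

**Lemma 6** (Fano's inequality) *Let $\theta$ be uniform on a finite set $\Theta$. A list of at most $L<|\Theta|$ elements, computed from data $\mathbf z$, contains $\theta$ with probability at most*
$$\frac{I(\theta;\mathbf z)+\ln2}{\ln(|\Theta|/L)}.$$

This form follows by data processing, since the event has probability at most $L/|\Theta|$ when $\theta$ and $\mathbf z$ are independent. We also use that the Kullback–Leibler divergence between $\{\pm1\}$-valued variables with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$.

*Proof of Theorem 2*

*Step 1: upper bounds.* Put $S=\ln(4\cdot2^d)$. Inequality (12) and a union bound over $\mathcal H$ give the bound for ERM. For $N^*$, minimize $\mathrm{Med}_S(\ell(f,\cdot))$ over $\mathcal H$ and use Lemma 5 instead.

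*Step 2: lower bounds for all algorithms.* Let $\theta$ be uniform on $\mathbb F_2^d$. By Parseval's identity, a classifier has correlation at least $1/2$ with at most four parities. We use these as the list in Lemma 6.

First take i.i.d. data with $\mathrm E[y\mid x]=4\varepsilon\chi_\theta(x)$. If the excess risk is at most $\varepsilon$, then $\theta$ is in the list. Also $I(\theta;\mathbf z)\le16n\varepsilon^2$. Hence $N^*\ge\kappa d/\varepsilon^2$.

Next take $x_t=B_t$ from Theorem 1 with $q=2$, and $y_t=\chi_\theta(x_t)$. If the excess risk is at most $1/4$, then $\theta$ is in the list. The inputs are independent of $\theta$, and inputs of rank $r$ allow only $2^r$ label vectors. Therefore
$$I(\theta;\mathbf z)\le\mathrm EJ_n\,\ln2.\tag{13}$$
Lemma 6 and (2) give $N^*\ge\kappa d^{1/\beta}$.

*Step 3: the lower bound for ERM.* We may assume $\varepsilon\ge d^{1-1/\beta}$, since otherwise $d/\varepsilon^2$ dominates. Write the sequence of Theorem 1 in $\mathbb F_2^{d+1}$ as $B_t=(x_t,b_t)$. Let $\eta_t$ be i.i.d. Bernoulli variables with mean $4\varepsilon$, independent of it. Put $y_t=1$ if $\eta_t=1$, and $y_t=(-1)^{b_t}$ otherwise.

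Then $\mathrm E[y_t\mid x_t]=4\varepsilon$, so every $\chi_\theta$ with $\theta\ne0$ has excess risk $2\varepsilon$. ERM maximizes $\Gamma(\theta)=\sum_{t\le n}y_t\chi_\theta(x_t)$.

Choose $m=\lfloor\kappa d^{1/\beta}\rfloor$, with $\kappa\le1$ so small that $\mathrm EJ_m\le d/20$. Let $n=\lfloor m/(1000\varepsilon)\rfloor$. Then $m\le n\le d^{2/\beta}$ and $n\le Cm^2/d$. Put $\mathbf e=(0,\dots,0,1)$ and consider the event
$$\mathbf e\notin\langle B_1,\dots,B_m,B_t\rangle\qquad\text{for every }t\le n.\tag{14}$$
Given the scalars in Theorem 1, each span in (14) consists of at most $2^{J_m+1}$ specified combinations of the $U_j$. Each combination equals $\mathbf e$ with probability at most $2^{-d-1}$. So (14) fails with probability at most $1/10+n2^{-d/2}$.

On (14), the affine space $\Theta'=\{\theta:\theta\cdot x_t=b_t\text{ for all }t\le m\}$ is nonempty. Average $(-1)^{b_t+\theta\cdot x_t}$ over $\theta\in\Theta'$. If $x_t\notin\langle x_1,\dots,x_m\rangle$, the average is $0$. Otherwise $x_t=\sum_{i\le m}a_ix_i$, and (14) forces $b_t=\sum_{i\le m}a_ib_i$, so the average is $1$. It follows that
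$$\max_\theta\Gamma(\theta)\ge m-2\sum_{t\le n}\eta_t.$$

Both $\sum_{t\le n}\eta_t$ and $\Gamma(0)$ have mean $4\varepsilon n\le m/250$. The first exceeds $m/8$ with probability at most $8/250$. By (1), the second exceeds $m/2$ with probability at most $Cn/m^2\le C/d$. For large $d$, we therefore have $\Gamma(0)<\max_\theta\Gamma(\theta)$ with probability greater than $1/2$. On this event every empirical minimizer has excess risk $2\varepsilon$. Hence $N^{\rm ERM}>n\ge\kappa d^{1/\beta}/\varepsilon$. □

*Proof of Corollary 1* By Haussler (1995), halfspaces have an $\varepsilon/2$-net for the uniform disagreement distance whose size has logarithm at most $Cd\ln(1/\varepsilon)$. Apply the upper bound of Theorem 2 to this net.

For the lower bound we use the correlation between majority and parity, as in Kalai et al. (2008). Let $\theta$ be uniform among the $2^{d-1}$ vectors of odd weight, and take $x_t=B_t$ and $y_t=\chi_\theta(x_t)$. If $\theta$ has weight $2j+1$, then the majority on its support, or its negative, has correlation $\binom{2j}j4^{-j}\ge1/(2\sqrt d)$ with $\chi_\theta$.

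A classifier with excess risk at most $1/(8\sqrt d)$ therefore has correlation at least $1/(4\sqrt d)$ with $\chi_\theta$. By Parseval's identity, at most $16d$ parities have this property. Lemma 6 and (13) complete the proof. □

*Proof of Theorem 3* Put $\lambda=\ln(nd)\le(1+\nu)\ln n$ and $S_k=4k\lambda$.

*Step 1: the upper bound for ERM.* For $f=\sum_\psi a_\psi\psi\in\mathcal B_{p,d}$,
$$\mathcal E(f)-Py^2=\sum_{\psi,\psi'}a_\psi a_{\psi'}P(\psi\psi')-4\sum_\psi a_\psi P(y\psi/2).\tag{15}$$
Let $\mathcal G_k$ consist of the functions $\psi\psi'$ and $y\psi/2$ in which the largest degree is $k$. They are bounded by $k^{-p}$. Also $|\mathcal G_k|\le2(2d+1)^{2k}$, so $\sum_k|\mathcal G_k|e^{-S_k}\le1/n$.

By (12), with probability at least $1-1/n$, every $k$ and $g\in\mathcal G_k$ satisfy
$$|P_ng-Pg|\le Ck^{-p}\min\Big\{1,\sqrt{\frac{k\lambda}n}+\frac{(k\lambda)^{1/\beta}}n\Big\}.\tag{16}$$
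Let $s=\min\{1,p\beta\}$. Since $\min\{1,t\}\le t^s$, the right side is at most $\Delta=C(\sqrt{\lambda/n}+\lambda^pn^{-s})$. Thus (15) differs from its empirical version by at most $5\Delta$, uniformly in $f$, and the excess risk of ERM is at most $10\Delta$. It is always at most $4$, so the exceptional event contributes at most $4/n$. This gives the upper bound in (5).

*Step 2: the minimax upper bound.* Let $K_0$ be the largest integer with $n\ge C_0S_{K_0}^{1/\beta}$, so that $K_0\ge\kappa n^\beta/\lambda$. In (15), keep only the atoms of degree at most $K_0$, and replace $Pg$ by $\mathrm{Med}_{S_k}(g)$ for $g\in\mathcal G_k$. Minimize the resulting expression subject to $\sum|a_\psi|\le1$.

By Lemma 5, with probability at least $1-1/n$ every replacement has error at most $C_0k^{-p}\sqrt{S_k/n}\le C\sqrt{\lambda/n}$. Truncating $f^*$ at degree $K_0$ changes it uniformly by at most $K_0^{-p}$. The excess risk is therefore at most $K_0^{-2p}+C\sqrt{\lambda/n}$ on this event. This gives the upper bound in (4).

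*Step 3: the lower bound $n^{-1/2}$.* This step is classical. Let $M_0=\lfloor\sqrt n\rfloor\le d$. Take i.i.d. uniform inputs and labels in $\{\pm1\}$ with conditional mean
$$\frac1{4M_0}\sum_{j\le M_0}\sigma_j\cos(2\pi x^{(j)}),\qquad\sigma\in\{\pm1\}^{M_0}.$$
Changing one sign moves the function by $1/(8M_0^2)$ in squared norm. The corresponding divergence between the sample laws is at most $2n/(15M_0^2)<1$. Assouad's lemma (Tsybakov 2009, Sect. 2.7) gives $R_n^{\rm ERM}\ge R_n^*\ge\kappa/M_0$.

This proves both lower bounds if $p\beta\ge1/2$. From now on assume $p\beta<1/2$.

*Step 4: the inputs.* Choose a prime $q\in[n,2n]$ and put $K=\lceil C_1n^\beta\ln n\rceil$, where $C_1$ is a large constant. Note that $K\le K^p=o(\sqrt{n/\lambda})$. Write the sequence of Theorem 1 in $\mathbb F_q^{K+1}$ as $(B'_t,b_t)$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

Let the first $K$ coordinates of $x_t$ be $(B'_t+G_t)/q$, where the $G_t$ are i.i.d. uniform on $[0,1)^K$. Let the other coordinates be i.i.d. uniform. All these auxiliary variables are independent of each other and of the sequence. Then $x_t$ is uniform on the cube.

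For $\theta\in\Theta=\{0,1\}^K\setminus\{0\}$, put $\phi_\theta(x)=\cos(2\pi\sum_{j\le K}\theta_jx^{(j)})$. We have
$$|\phi_\theta(x_t)-\cos(2\pi\,\theta\cdot B'_t/q)|\le2\pi K/q.\tag{17}$$

*Step 5: the minimax lower bound.* Let $\theta$ be uniform on $\Theta$ and put $f_\theta=\frac12K^{-p}\phi_\theta\in\mathcal B_{p,d}$. Given $\theta$ and the inputs, draw independent labels in $\{\pm1\}$ with means $f_\theta(x_t)$. Call their conditional law $\mathsf P_\theta$. Let $\mathsf Q_\theta$ be the law obtained from the means $\frac12K^{-p}\cos(2\pi\,\theta\cdot B'_t/q)$ instead. By (17),
$$\mathrm{KL}(\mathsf P_\theta\|\mathsf Q_\theta)\le\tfrac43n(\pi/n)^2\le1.$$

The inputs determine $B'_1,\dots,B'_n$. If these have rank $r$, there are at most $q^r$ distinct laws $\mathsf Q_\theta$. Following Yang and Barron (1999), we compare $\mathsf P_\theta$ with the uniform mixture of these distinct laws, which is at least $q^{-r}\mathsf Q_\theta$. This gives
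$$I(\theta;\mathbf z)\le1+\mathrm EJ_n\,\ln q.\tag{18}$$

Distinct functions $f_\theta$ are at $L^2$ distance $K^{-p}/2$. So at most one of them is at distance less than $K^{-p}/4$ from an estimator. For large $C_1$, Lemma 6 shows that the excess risk is at least $K^{-2p}/16$ with probability at least $1/2$. This completes (4).

*Step 6: noise that imitates an atom.* For ERM, keep the inputs of Step 4. Let $M=\lceil48K^p\rceil$, so that $K+M\le d$ for large $n$. Put
$$\psi_j(x)=\cos(2\pi x^{(K+j)}),\qquad f^*=\frac1M\sum_{j\le M}\psi_j,\qquad\zeta_t=\cos(2\pi b_t/q),$$
and $y_t=f^*(x_t)+\zeta_t$. The noise $\zeta_t$ is independent of $x_t$, with mean $0$ and variance $1/2$. The sequence is therefore admissible.

The vectors $(\theta,-1)$, $\theta\in\Theta$, are pairwise linearly independent over $\mathbb F_q$. Given $J_n$, the events
$$\{(\theta,-1)\cdot U_j=0\text{ for all }j\le J_n\},\qquad\theta\in\Theta,$$
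are thus pairwise independent, each with probability $q^{-J_n}$. By Chebyshev's inequality, the probability that none occurs is at most $q^{J_n}/(2^K-1)$. Also $J_n\le8\,\mathrm EJ_n$ with probability at least $7/8$.

For large $C_1$, it follows that with probability at least $7/8-o(1)$ some $\theta\in\Theta$ satisfies $\theta\cdot B'_t=b_t$ in $\mathbb F_q$ for all $t\le n$. For this $\theta$, (17) gives $P_n(\zeta\phi_\theta)\ge P_n\zeta^2-o(1)$. By (1), $P_n\zeta^2$ tends to $1/2$ in probability. So, with probability at least $7/8-o(1)$,
$$\Lambda:=\max_\psi|P_n(\zeta\psi)|\ge K^{-p}/3.\tag{19}$$
Let $g$ be an atom, or the negative of one, with $P_n(\zeta g)=\Lambda$.

The proof of (16) also applies to $\zeta\psi$, which has mean zero. With probability at least $1-1/n$, it gives
$$\max_{\deg\psi\le K^{2/3}}|P_n(\zeta\psi)|\le C\sqrt{\lambda/n}+n^{-1/3-2p\beta/3+o(1)}=o(K^{-p}).$$
Together with (19), this has two consequences. First, $\delta:=\max_{j\le M}|P_n(\zeta\psi_j)|=o(K^{-p})$. Second, $g$ has degree greater than $K^{2/3}$, so $\|g\|_\infty^2=o(K^{-p})$.

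Finally, $P_n(f^*)^2\le4/M$ with probability at least $7/8$, since its mean is $1/(2M)$. For large $n$, all these events hold together with probability at least $1/2$.

*Step 7: ERM fits the noise instead of the signal.* Work on the events of Step 6. Write $f_{\mathbf z}=\sum_\psi a_\psi\psi$ and $a=\sum_{j\le M}|a_{\psi_j}|$. The inequality $\mathcal E_n(f_{\mathbf z})\le\mathcal E_n(g)$ implies
$$2\Lambda-2P_n(\zeta f_{\mathbf z})\le P_n(g-f^*)^2\le2\|g\|_\infty^2+8/M.$$
On the other hand, $P_n(\zeta f_{\mathbf z})\le(1-a)\Lambda+\delta$. Hence
$$a\le\frac{\delta+\|g\|_\infty^2+4/M}\Lambda\le\frac14+o(1)\le\frac12.$$
By orthogonality and the Cauchy–Schwarz inequality,
$$P(f_{\mathbf z}-f^*)^2\ge\frac12\sum_{j\le M}\Big(\frac1M-a_{\psi_j}\Big)^2\ge\frac{(1-a)^2}{2M}\ge\frac1{8M}.$$
Thus $R_n^{\rm ERM}\ge\kappa K^{-p}$, which completes (5). □

*Proof of Proposition 1* Use the sequence satisfying (3). For (i), the right side of (13) is now at most $C\ln^2(n+1)$. With the lists used for Theorem 2 and Corollary 1, Lemma 6 forces $\ln^2(n+1)\ge\kappa d$. For (ii), the right side of (18) is at most $C\ln^3n$. Repeat the construction of Steps 4 and 5 above with $K=\lceil C_1\ln^3n\rceil$. □

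*Proof of Proposition 2* Draw $s_1,\dots,s_Q$ independently and uniformly from $[0,\tau)$. Answer the $i$-th query by rounding its empirical mean down to the grid $s_i+\tau\mathbb Z$.

Compare this with the ideal run in which the true means are rounded instead. All its answers are valid. Its $i$-th query $g_i$ depends only on $s_1,\dots,s_{i-1}$ and the algorithm's own randomness. By (1), the roundings of $P_ng_i$ and $Pg_i$ therefore differ with probability at most
$$\mathrm E|P_ng_i-Pg_i|/\tau\le\tau^{-1}\sqrt{\Sigma/n}.$$
Summing over $i$ shows that the two runs agree with probability at least $1-\delta$. □

## 6 Conclusions

For $0<\beta<1$, a sequence that is strongly mixing at rate $\exp(-ck^\beta)$ can produce $n$ uniform observations from about $n^\beta$ independent ones. This gives two distinct differences between dependent and independent samples in high dimension. One is a loss of information that no algorithm can avoid. The other is a further loss for ERM, which can fit dependent noise with a single hypothesis. We determined both up to constants for parities, and up to logarithmic factors for periodic Barron balls in dimension between $\sqrt n$ and a power of $n$.

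Two questions remain open here. Do the rates of Theorem 3 persist when non-integer frequencies are allowed? Does distribution-free agnostic learning of halfspaces need about $d^{1/\beta}$ observations at constant accuracy?
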